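# Sample Size Lower Bounds For The k-Consensus And k-Closest Structures Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how well a set of sequences of $\ell$ points in 3D, compared up to rigid motion under squared Euclidean distance, can be summarized by solving a small sample of it optimally. The sample may be chosen with full knowledge of the input. For a single center and no rotations, $O(1/\epsilon)$ members give a $(1+\epsilon)$-approximation, whether we minimize the sum of the distances (*consensus*) or their maximum (*closest*). We show that rotations destroy both bounds. For consensus with $\ell\ge\ln r+3$, the best sample of size $r$ has worst-case relative error $r^{-1/2}$, up to a polylogarithmic factor. For the closest problem, the worst-case sample size is $(1+1/(\epsilon^2\ell))^{\Theta(\ell)}$ for all sufficiently large $\ell$ and small $\epsilon$. This is $2^{\Theta(1/\epsilon^2)}$ for long sequences, although $2^{\Theta(1/\epsilon)}$ is then the right size for estimating the optimal cost. The bounds use no complexity assumption. Those on approximate solutions extend to $k$ centers when each center is computed from its own unweighted sample.

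**Keywords:** Clustering 3D point sequences; Procrustes analysis; sampling; core-set; lower bound.

---

## 1. Introduction

Suppose that we have many measurements of one protein fragment, each in its own coordinate frame, and want a single structure to represent them. A natural shortcut is to select a few measurements and compute the best representative of those. We study how many must be selected.

Li, Ng and Zhang [1] gave a sampling scheme for the $k$-consensus problem. It rests on the fact that any set of vectors has $r$ members, with repeats, whose average is a $(1+1/r)$-approximate mean (see also [2]). The scheme does not superimpose a sample optimally. It tries all combinations of discretized rotations of the sample, and scores each on the whole input. One may hope to keep the ratio with just one candidate per sample, namely its optimal solution. They also ask whether sampling extends to the $k$-closest problem. Here too there is reason for hope, since Euclidean balls have core-sets of size $\lceil1/\epsilon\rceil$ [3].

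We determine how far optimal solutions of samples can go for both problems. Table 1 lists the results for long fragments. The bounds also bear on the setting of [1], where $\ell$ is fixed. For consensus, the ratio $1+O(1/r)$ fails for every fixed $\ell\ge48$. For the closest problem we find the sample size, up to a constant factor in the exponent, for every sufficiently large $\ell$.

| Required of the sample | Without rotations | With rotations |
|---|---|---|
| $(1+\epsilon)$-approximate consensus | $\Theta(1/\epsilon)$ | $O(\epsilon^{-2})$ and $\Omega(\epsilon^{-2}/\log^5(1/\epsilon))$ |
| $(1+\epsilon)$-approximate closest structure | $\Theta(1/\epsilon)$ | $2^{\Theta(1/\epsilon^2)}$ |
| Closest cost within a factor $1-\epsilon$ | $\Theta(1/\epsilon)$ | $2^{\Theta(1/\epsilon)}$ |

**Table 1.** Size of the best sample in the worst case, for $k=1$ and unrestricted $\ell$.

For Euclidean balls, the last two requirements differ only by a factor of about two [4, 5]. Other convex containers may have no dimension-independent core-sets [4], but Helly's theorem still bounds their size by the dimension plus one. Ding and Liu [6] gave core-sets for the analogue of consensus in which points are permuted. For means in shape spaces, Hundrieser, Eltzner and Huckemann [7] showed that nearly tied optima obstruct estimation from *random* samples. We also use near ties, but must defeat every sample. Mixon, Needham and Willey [8] study exact means modulo finite groups, and prove NP-hardness modulo sign. We know of no earlier lower bound for the best sample under rotations beyond the Euclidean $\Omega(1/\epsilon)$.

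## 2. Preliminaries

We follow the terminology of [1]. A *structural fragment* is a sequence of $\ell$ points in $\mathbb R^3$, written as a $3\times\ell$ matrix. Optimal translations match centroids, so we keep every centroid at the origin. With $\|\cdot\|$ the Frobenius norm, let
$$MS(f,g)=\min_{R\in SO(3)}\|f-R\cdot g\|^2,\qquad RMS(f,g)=\sqrt{MS(f,g)}.$$
The measure $RMS$ satisfies the triangle inequality.

| $k$-CONSENSUS AND $k$-CLOSEST STRUCTURAL FRAGMENTS | |
|---|---|
| Input: | Fragments $f_1,\dots,f_n$ and a number $k$. |
| Output: | Fragments $g_1,\dots,g_k$ minimizing the average (consensus) or the maximum (closest), over $i$, of $\min_j MS(f_i,g_j)$. |

We take $k=1$ until Section 3.6, and write $D_{opt}$ for the optimal cost. A *sample* is a non-empty sequence of input fragments, with repeats allowed. An *optimal solution of a sample* is an optimal output when the sample is used as the input. Its *ratio* is its cost on the whole input divided by $D_{opt}$. For consensus, a *weighted* sample replaces the average by any convex combination.

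Our lower bounds hold for every optimal solution of every small sample. Our upper bounds hold for every optimal solution of the sample constructed. Tie-breaking is therefore irrelevant. We omit the trivial case $D_{opt}=0$. Constants in asymptotic notation are absolute, and auxiliary symbols are local to their subsection.

## 3. Sample Sizes for the Consensus and Closest Structural Fragments

We use one result on random samples. It is the standard symmetrization inequality combined with Maurer's vector contraction inequality.

**Lemma 1 ([9])** *Let $\psi$ be a bounded random function on the Euclidean ball $\|h\|\le Q$. Let $A$ be a random linear map such that $|\psi(h)-\psi(h')|\le\|A(h-h')\|$ for all $h,h'$ in the ball. For independent copies $\psi_1,\dots,\psi_r$,*
$$\mathbb E\sup_h\Big(\mathbb E\psi(h)-\frac1r\sum_i\psi_i(h)\Big)\le Q\sqrt{8\,\mathbb E\|A\|^2/r}.$$

Indeed, those two inequalities bound the left side by $(2\sqrt2/r)\,\mathbb E\sup_h\sum_i\langle\sigma_i,A_ih\rangle$, where the $\sigma_i$ are vectors of independent random signs. The Cauchy–Schwarz inequality then gives the stated form.

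### 3.1. Rotation About a Fixed Axis

We build our examples in a *planar model*. Its inputs and solutions are vectors in $\mathbb C^N$, compared by
$$MS_2(a,y)=\min_{|\zeta|=1}\|a-\zeta y\|^2=\|a\|^2+\|y\|^2-2|\langle y,a\rangle|.$$
An input $K$ is a finite list for consensus, and any compact set for the closest problem.

**Lemma 2** *Let $K\subset\mathbb C^N$ have $D_{opt}>0$, and let $\ell\ge N+2$. If either of the following holds for $K$, then it holds for some finite input of structural fragments of length $\ell$.*

*(a) Every optimal solution of every (weighted) sample of size at most $r$ has ratio greater than $1+\epsilon$.*

*(b) Every sample of size at most $r$ has optimal cost less than $(1-\epsilon)D_{opt}$.*

PROOF. Padding $K$ with zero coordinates changes nothing, since optimal solutions vanish in those coordinates. So let $\ell=N+2$. Multiply fragments on the right by an orthonormal basis of the hyperplane orthogonal to $(1,\dots,1)$. This identifies centered fragments with arbitrary sequences of $N+1$ points, preserves norms, and commutes with rotations.

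Write $\mathbb R^3=\mathbb C\times\mathbb R$, with vertical unit vector $e_3$. For large $M$ let
$$F_M(a)=(Me_3,(a_1,0),\dots,(a_N,0)).$$
After a rotation, any fragment has the form $g=((M+x)e_3,(y_1,v_1),\dots,(y_N,v_N))$ with $M+x\ge0$. If $a$ and $MS(F_M(a),g)$ are bounded, then so is $(x,y,v)$. Uniformly on bounded sets,
$$MS(F_M(a),g)\longrightarrow x^2+\|v\|^2+MS_2(a,y)\qquad(M\to\infty).\tag{1}$$
Rotations about $e_3$ give the upper bound in (1). For the lower bound, an optimal rotation moves $e_3$ by $O(1/M)$, so it is within $O(1/M)$ of a rotation about $e_3$. The first point contributes at least $x^2$, and the others at least $\|v\|^2+MS_2(a,y)-O(1/M)$.

Take as input the image under $F_M$ of $K$ (consensus), or of a finite $1/M$-net in $K$ (closest). By (1), its optimal cost tends to that of $K$. Suppose that (a) fails for arbitrarily large $M$. Along a subsequence, the offending samples, their weights, and the parameters $(x,y,v)$ of their solutions converge. Comparing with $F_M(y')$ for arbitrary $y'$ shows that the limit $y$ is optimal for the limit sample. By (1) its ratio is at most $1+\epsilon$, a contradiction. The same limit argument proves (b). ∎

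Ratios are unaffected by scaling, so these inputs can also be given bounded diameter, as assumed in [1].

### 3.2. A Lower Bound for Consensus

We construct an input with one best direction and a whole sphere of slightly worse directions. Every small sample will overrate some direction on that sphere.

Let $r$ be large and let $d$ be an integer with $45\le d\le\ln r$. Let $\xi$ be a complex number with independent $N(0,1)$ real and imaginary parts, and let $Z\in\mathbb C^d$ have independent coordinates distributed as $\xi$. Put
$$\mu=\mathbb E|\xi|=\sqrt{\pi/2},\qquad \rho=\mathbb E\|Z\|\le\sqrt{2d},$$
$$\tau^2=\tfrac12r^{-7/(d-2)},\qquad \omega=\tau^{-2}\sqrt{6\ln r},\qquad \delta=\omega^{-3}r^{-1/2},\qquad \alpha=\sqrt{\mu^2+\delta/2}.$$
Since $21/(d-2)\le 21/43$, we have $\sqrt d/r=o(\delta)$ uniformly in $d$.

Let $u,u_1,\dots,u_n$ be independent uniform unit vectors in $\mathbb C^d$, where $n=r^2$. The input consists of the vectors $a_i=(\alpha,\rho u_i)$. For $y=(z,v)\in\mathbb C\times\mathbb C^d$, define
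$$G(y)=\frac1n\sum_i|\langle y,a_i\rangle|,\qquad G_0(y)=\mathbb E_u|\alpha z+\rho\langle v,u\rangle|.$$
We fix an outcome with two properties:

(i) Each $u_i$ is at distance at least $\tau$ from the complex span of any two others.

(ii) $|G(y)-G_0(y)|=O(\sqrt d/r)$ for all unit $y$.

Such an outcome exists. The squared distance in (i) has the $\mathrm{Beta}(d-2,2)$ distribution, so (i) fails with probability at most $n^3(d-1)\tau^{2(d-2)}\le1/r$. Property (ii) holds with probability at least $1/2$, by Lemma 1 applied to $\pm|\langle y,a_i\rangle|$ and Markov's inequality.

**Claim 1** *For $x,\sigma\ge0$, $\ (\mathbb E|x+\sigma\xi|)^2\le x^2+\mu^2\sigma^2-\frac1{100}\min\{x^2,\sigma^2\}$.*

PROOF. By homogeneity take $\sigma=1$. The classical formula for the mean of the Rice distribution gives
$$m(x):=\mathbb E|x+\xi|=\mu\,{}_1F_1(-\tfrac12;1;-\tfrac{x^2}2),\qquad m'(x)=\tfrac{\mu x}2\,{}_1F_1(\tfrac12;2;-\tfrac{x^2}2).$$
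For $x^2\le2$ the last series alternates with decreasing terms, so $3\mu x/8\le m'(x)\le\mu x/2$. In this range,
$$m(x)^2\le\mu^2(1+x^2/4)^2\le\mu^2+\tfrac{5\pi}{16}x^2\le\mu^2+0.99x^2.$$
For $x^2\ge2$, convexity gives $m'(x)^2\ge m'(\sqrt2)^2\ge9\pi/64$. By Gaussian integration by parts, $m'(x)$ is the covariance of $|x+\xi|$ and $\operatorname{Re}\xi$. Hence $|x+\xi|$ has variance at least $9\pi/64$, and $m(x)^2\le x^2+2-9\pi/64\le x^2+\mu^2-0.01$. ∎

The vector $\rho u$ is the conditional mean of $Z$ given its direction $u$. Jensen's inequality and Claim 1 therefore give, for unit $y=(z,v)$,
$$G_0(y)^2\le\alpha^2-\tfrac\delta2\|v\|^2-\tfrac1{100}\min\{|z|^2,\|v\|^2\}.\tag{2}$$

The next claim is related to the Fourier lower bounds for approximating a ball by a zonotope [10] and for subspace sketches [11]. Those concern two-sided error. We need an overestimate specifically, and obtain it from a non-negative test function.

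**Claim 2** *For any convex weights $x_i$ on at most $r$ indices, some unit $v$ has $\sum_ix_i|\langle v,\rho u_i\rangle|\ge\mu+\delta$.*

PROOF. Allowing zero weights, rename the indices $1,\dots,r$. For $b\in\mathbb C^d$ let $\chi_b=\cos\operatorname{Re}\langle Z,b\rangle$. For a fixed unit vector $u$, splitting $Z$ along $\mathbb Cu$ and its orthogonal complement gives
$$\mathbb E\big[|\langle Z,u\rangle|\chi_b\big]=J(|\langle b,u\rangle|)\,e^{-\operatorname{dist}(b,\mathbb Cu)^2/2},\tag{3}$$
where $J(x)=\mathbb E[|\xi|\cos(x\operatorname{Re}\xi)]$ and $|J|\le\mu$. Expanding the cosine gives $J(x)=\mu\,{}_1F_1(\frac32;1;-\frac{x^2}2)$. The asymptotic formula ${}_1F_1(a;b;-x)\sim\Gamma(b)x^{-a}/\Gamma(b-a)$ [12, 13.1.5] yields $J(x)\sim-x^{-3}$ as $x\to\infty$.

Our test function is
$$\begin{aligned}W&=\Big(1-\frac1{\sqrt r}\sum_{i\le r}\chi_{\omega u_i}\Big)^2\\&=\frac32-\frac2{\sqrt r}\sum_i\chi_{\omega u_i}+\frac1{2r}\sum_i\chi_{2\omega u_i}+\frac1r\sum_{i<j}\big(\chi_{\omega(u_i+u_j)}+\chi_{\omega(u_i-u_j)}\big).\end{aligned}$$
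The absolute values of its coefficients sum to $O(r)$.

Fix $i\le r$. By (i), every non-zero frequency other than $\omega u_i$ and $2\omega u_i$ is at distance at least $\omega\tau\ge\sqrt{6\ln r}$ from $\mathbb Cu_i$. By (3),
$$\mathbb E\big[W|\langle Z,u_i\rangle|\big]=\frac{3\mu}2-\frac{2J(\omega)}{\sqrt r}+\frac{J(2\omega)}{2r}+O(r^{-2})=\frac{3\mu}2+(2+o(1))\delta.\tag{4}$$

Now let $u$ be uniform. Each non-zero frequency $b$ has $\|b\|\ge\omega\tau$. Except with probability $\tau^{2(d-1)}\le r^{-7}$, we have $\operatorname{dist}(b,\mathbb Cu)\ge\tau\|b\|\ge\sqrt{6\ln r}$. Since $\mathbb E_u|\langle Z,u\rangle|=\mu\|Z\|/\rho$, averaging (3) over $u$ gives
$$\mathbb E\big[W\|Z\|\big]=\rho\big(\tfrac32+O(r^{-2})\big).\tag{5}$$

Let $T$ be the maximum over unit $v$ of the sum in the claim. Then $\rho\sum_ix_i|\langle Z,u_i\rangle|\le T\|Z\|$. Multiply by $W\ge0$ and take expectations. By (4) and (5), $T\ge\mu+(\frac43+o(1))\delta$. ∎

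Let $y$ be an optimal solution of a weighted sample of size at most $r$. It minimizes $\|y\|^2-2\sum_ix_i|\langle y,a_i\rangle|$. Its norm is thus the maximum of $\sum_ix_i|\langle\cdot,a_i\rangle|$ over unit vectors, which is at least $\mu+\delta$ by Claim 2.

On the other hand, $y$ is the weighted average of the sampled $a_i$, each rotated optimally towards $y$. Its first coordinate therefore has modulus at most $\alpha$. Writing $y/\|y\|=(z,v)$, we get
$$\|v\|^2\ge1-\frac{\mu^2+\delta/2}{(\mu+\delta)^2}\ge\delta.$$
By (2) and (ii), $G(y/\|y\|)^2\le\alpha^2-\delta/200$. The cost of $y$ on the whole input is then
$$\alpha^2+\rho^2+\|y\|^2-2G(y)\ge\alpha^2+\rho^2-G(y/\|y\|)^2\ge\rho^2+\delta/200.$$
The solution $(\alpha,0)$ costs $\rho^2\le2d$, so the ratio of $y$ is at least $1+\delta/(400d)$. Lemma 2 now gives the following.

**Theorem 3** *There are constants $c>0$ and $r_0$ with the following property. For $r\ge r_0$, $45\le d\le\ln r$ and $\ell\ge d+3$, there is a 1-consensus input of length $\ell$ on which every optimal solution of every weighted sample of size at most $r$ has ratio greater than*
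$$1+\frac{c}{d\,(\ln r)^{3/2}\,r^{1/2+21/(d-2)}}.$$
*For $d=\lfloor\ln r\rfloor$ this is $1+\Omega(r^{-1/2}(\ln r)^{-5/2})$.*

### 3.3. A Consensus Sample With Ratio $1+O(1/\sqrt r)$

A standard uniform convergence argument shows that the exponent $1/2$ is correct. The bound is independent of $\ell$ because all rotations of a fragment lie in a linear space of dimension at most 9.

Scale so that $D_{opt}=1$. Let $g^*$ be optimal, and put $e_f=RMS(f,g^*)$. Draw $r$ input fragments uniformly and independently. With probability at least $3/4$, the sample average of $e_f^2$ is at most 4. Any optimal solution $g$ of the sample then has $RMS(g,g^*)\le4$, by averaging the triangle inequality over the sample. After a rotation, $g=g^*+h$ with $\|h\|\le4$.

On this ball define
$$\psi_f(h)=MS(f,g^*+h)-\|h\|^2-e_f^2=\min_R\big(\|g^*-Rf\|^2+2\langle h,g^*-Rf\rangle\big)-e_f^2.$$
A minimizing $R$ satisfies $\|g^*-Rf\|\le e_f+8$. Hence
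$$|\psi_f(h)-\psi_f(h')|\le(2e_f+16)\,\|\Pi_f(h-h')\|,$$
where $\Pi_f$ projects onto the span of $g^*$ and all $Rf$, and has rank at most 10. Lemma 1 bounds the expected supremum by $4\sqrt{8\cdot10\cdot18^2/r}<650/\sqrt r$. The supremum is non-negative because $\psi_f(0)=0$, so it is at most $1300/\sqrt r$ with probability at least $1/2$.

Suppose that both events occur. As $g$ is no worse than $g^*$ on the sample, $\|h\|^2$ plus the sample average of $\psi_f(h)$ is at most 0. The cost of $g$ on the input is therefore $1+\|h\|^2+\mathbb E\psi_f(h)\le1+1300/\sqrt r$.

**Theorem 4** *For every $\ell$ and $r$, every 1-consensus input has an unweighted sample of size $r$ whose optimal solutions all have ratio at most $1+1300/\sqrt r$.*

### 3.4. An Exponential Lower Bound for the Closest Problem

Our input has three kinds of members, which we call guards, planks and caps. A sample must contain all guards and $L$ different planks, or its optimum escapes to a decoy. These planks then push the optimum onto an $L$-dimensional torus. Every point of the torus is bad by order $1/\sqrt L$ for some cap, and exponentially many caps are needed to exclude the whole torus.

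Let $m$ be a large even integer, let $q\ge4$ be an integer, and put
$$L=m^{12},\quad \delta=L^{-1/2}=m^{-6},\quad s=m^{-5},\quad \eta=\frac1{100},\quad \theta=\frac{\eta}{12m^2},\quad \gamma=\frac1{16q^2},$$
$$\rho=\sqrt{1-2\eta},\quad \alpha=\rho+\frac\eta\rho,\quad \alpha'=\rho+\frac\eta{2\rho},\quad \beta=1-\frac\eta2+s,\quad \lambda=\frac\rho\alpha=\frac{98}{99}.$$
We will use the identities $2\alpha\rho=1+\rho^2$, $\ 2\alpha'\rho=1-\eta+\rho^2$ and $\alpha^2-1=(\alpha-\rho)^2$. All estimates are for $m\to\infty$, uniformly in $q$.

Write $y=(z,w_0,\dots,w_{12},h)\in\mathbb C^{14}\times\mathbb C^L$, with coordinates scaled so that
$$\|y\|^2=|z|^2+\tfrac1{13}\sum_i|w_i|^2+\|h\|^2.$$
Divide the torus $\{\zeta\in\mathbb C^{12}:|\zeta_i|=1\}$ into closed cubes $Q_1,\dots,Q_L$ of angular side $2\pi/m$. Let $\Lambda_\zeta(w)=2w_0-\frac1{12}\sum_{i=1}^{12}\bar\zeta_iw_i$. The *guards*, *planks* and *caps* are, respectively, the functions
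$$\begin{aligned}
G_{i,\omega}(y)&=\|y\|^2+1-2|\alpha z+(1+s)\omega w_i|&&(0\le i\le12,\ \omega^3=1),\\
H_{j,\zeta}(y)&=\|y\|^2-\rho^2+2\tau t-2|\tau h_j+(\eta-\theta)\Lambda_\zeta(w)|&&(1\le j\le L,\ \zeta\in Q_j),\\
C_u(y)&=\|y\|^2+1-\eta-\kappa-2|\alpha'z-\beta w_0+\nu\langle h,u\rangle|&&(u\in\mathbb C^L,\ \|u\|=1).
\end{aligned}$$
Here $t=(1-\lambda)\tau/L$ and $\kappa=2(1-\gamma)\nu t\sqrt L$, and we choose $\tau$ and $\nu$ next.

Each function has the form $\|y\|^2+b-2|\langle y,a\rangle|$. For a guard, $\|a\|^2-b$ equals $B:=\alpha^2+13(1+s)^2-1$. We give planks and caps the same value of $\|a\|^2-b$ by taking the positive solutions of
$$\tau^2\Big(1-\frac{2(1-\lambda)}L\Big)=B-\rho^2-\frac{13\cdot49}{12}(\eta-\theta)^2,\qquad \nu^2+\kappa=B-\alpha'^2-13\beta^2+1-\eta.$$
The right sides tend to about $12.01$ and $0.13$. Thus for large $m$ we have $3<\tau<4$, $\ 1/3<\nu<1/2$, $\ t=\Theta(\delta^2)$ and $\kappa=O(\delta)$.

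Let $K$ be the compact set of all these vectors $a$. Each function equals $MS_2(a,y)-B$, and is $O(1)$-Lipschitz on bounded sets. The cost of $y$ is $B+\Phi(y)$, where $\Phi$ is the maximum of all the functions. For a sample $S$, let $\Phi_S$ be the maximum over its members.

Put $E=Lt^2$ and
$$\mathcal T=\{y:\ |z|=\rho,\ w=0,\ |h_j|=t\text{ for all }j\}.$$
On $\mathcal T$, every guard and every plank equals $E$, while
$$C_u(y)\le E+2\nu\big(|\langle h,u\rangle|-(1-\gamma)\|h\|\big).\tag{6}$$
Equality holds when $\langle h,u\rangle$ points opposite to $z$. Hence
$$\Phi=E+2\gamma\nu t\sqrt L<\delta\quad\text{on }\mathcal T.\tag{7}$$
Replacing $h$ by $(1-\gamma)h$ at a point of $\mathcal T$ makes all guards and caps at most $E$, and all planks at most $E+2\gamma\tau t$. So
$$\min\Phi\le E+2\gamma\tau t.\tag{8}$$

Call a sample *complete* if it contains every guard and, for each $j$, some plank $H_{j,\zeta}$.

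**Claim 3** *Suppose $\Phi(y)\le\delta$, and put $p=|z|$ and $W=\max_i|w_i|$. Then every guard, plank and cap is at least $-O(\delta)$ at $y$. Moreover, every complete sample satisfies*
$$\Phi_S(y)\ge E+(p-\rho)^2+W/4+\sum_j(|h_j|-t)^2.\tag{9}$$

PROOF. Let $X=\alpha p$ and $Y_i=(1+s)|w_i|$. For some cube root of unity $\omega$, the angle between $z$ and $\omega w_i$ is at least $2\pi/3$. Hence
$$\delta\ge\max_\omega G_{i,\omega}(y)\ge\|y\|^2+1-2\sqrt{X^2-XY_i+Y_i^2}.\tag{10}$$
The square root is at most $\max\{X,Y_i\}$.

Suppose first that $X\le Y_i$ for all $i$. Averaging (10) over $i$ gives
$$p^2+\|h\|^2+\tfrac1{13}\sum_i(|w_i|-1-s)^2\le\delta+2s+s^2.$$
Then $y$ is within $O(\sqrt s)$ of a point $y'=(0,w',0)$ with all $|w_i'|=1$. Take $\zeta_i=w_i'/w_0'$ and a cube $Q_j$ containing $\zeta$. Since $\Lambda_\zeta(w')=w_0'$, we have $H_{j,\zeta}(y')\ge2\theta$. Thus $H_{j,\zeta}(y)\ge2\theta-O(\sqrt s)>\delta$, a contradiction.

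So $Y_i<X$ for some $i$, and (10) gives
$$(p-\alpha)^2+W^2/13+\|h\|^2\le(\alpha-\rho)^2+\delta.$$
In particular $p\ge\rho-O(\delta)$, $\ W\le0.04$ and $\|h\|\le0.02$. Now every $Y_i$ is at most $X/2$, so the square root in (10) is at most $X-Y_i/4$. Using also $|\Lambda_\zeta(w)|\le3W$, we obtain
$$\max_{i,\omega}G_{i,\omega}(y)\ge\|y\|^2+1-2\alpha p+W/2,\tag{11}$$
$$H_{j,\zeta}(y)\ge\|y\|^2-\rho^2+2\tau t-2\tau|h_j|-6\eta W.\tag{12}$$
Add $\lambda$ times (11) to $1-\lambda$ times the average of (12) over one sampled plank for each $j$. Since $\lambda\alpha=\rho$, $\ \lambda-(1-\lambda)\rho^2=\rho^2$ and $(1-\lambda)\tau=Lt$, this proves (9).

As $\Phi_S(y)\le\delta$, (9) gives $W\le4\delta$ and $\min_j|h_j|\le t+\sqrt{\delta/L}=O(\delta)$. Then (12) gives $p\le\rho+O(\delta)$, so $|p-\rho|=O(\delta)$. Choose $u$ such that $\langle h,u\rangle$ has modulus $\|h\|$ and points opposite to $z$. We get
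$$\delta\ge C_u(y)\ge p^2+1-\eta-\kappa-2\alpha'p+2\nu\|h\|-2\beta W\ge2\nu\|h\|-O(\delta).$$
Hence, up to a phase, $y$ is within $O(\delta)$ of $(\rho,0,0)$. At that point the guards, planks and caps equal $0$, $2\tau t$ and $-\kappa$. The first assertion follows. ∎

**Claim 4** *If $S$ is not complete, then $\min\Phi_S\le-s$.*

PROOF. Suppose that $S$ has no plank of index $j$. Take $z=0$, $h=0$ and $w_0=1$, and let $(w_1,\dots,w_{12})$ be the center of $Q_j$. Guards and caps are at most $-2s$ there. Any $\zeta$ in another cube differs from this center by an angle of at least $\pi/m$ in some coordinate. Therefore
$$\operatorname{Re}\Lambda_\zeta(w)\ge1+\frac{1-\cos(\pi/m)}{12}\ge1+\frac1{6m^2},$$
and each plank in $S$ is at most $-2\theta+O(m^{-4})\le-s$.

Suppose instead that $S$ omits $G_{i,\omega}$. Let $\xi=-1$ if $\omega=1$, and $\xi=\pm\sqrt{-1}$ if $\omega=e^{\pm2\pi\sqrt{-1}/3}$. Then $\operatorname{Re}\xi\le0$, and $\operatorname{Re}(\omega'\xi)\ge0$ for the other two cube roots $\omega'$. For $x>0$, take $z=\rho+x$ and $w_i=24x\xi/\eta$, with all other coordinates zero.

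Bounding moduli below by real parts, the remaining guards are at most $-2(\alpha-\rho)x+O(x^2)$, and the caps are at most $-2(\alpha'-\rho)x+O(x^2)$. Since $|\Lambda_\zeta(w)|\ge2x/\eta$, the planks are at most $-x+O(x^2)+2\tau t$. Fix $x$ to be a small enough absolute constant. All these values are then below $-s$ for large $m$. ∎

**Claim 5** *If $|S|<q^{L/8}$, then $\min\Phi_S\le E$.*

PROOF. We use the greedy Gilbert–Varshamov construction. A Hamming ball of radius $L/8$ in $\{0,\dots,q-1\}^{L/2}$ has at most $2^{L/2}q^{L/8}\le q^{3L/8}$ words. So there are $q^{L/8}$ words at pairwise distances greater than $L/8$.

Map each such word $c$ to the unit vector $v\in\mathbb C^L$ with the coordinates $L^{-1/2}\exp(\pm\pi\sqrt{-1}\,c_j/(2q))$, two for each $j$. For distinct words,
$$0\le\langle v,v'\rangle=\frac2L\sum_j\cos\frac{\pi(c_j-c_j')}{2q}\le1-\frac14\Big(1-\cos\frac\pi{2q}\Big)\le1-4\gamma.$$
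For any unit vector $u$,
$$|\langle v,u\rangle|^2+|\langle v',u\rangle|^2\le1+|\langle v,v'\rangle|\le2(1-\gamma)^2.$$
Thus each cap $C_u$ has $|\langle v,u\rangle|>1-\gamma$ for at most one $v$. Some $v$ avoids all the caps of $S$. By (6), the point $(\rho,0,t\sqrt L\,v)\in\mathcal T$ has $\Phi_S\le E$. ∎

Now let $y$ be an optimal solution of a sample $S$ with $|S|<q^{L/8}$. If $\Phi(y)\le\delta$, then Claim 3 gives $\Phi_S(y)\ge-O(\delta)>-s$. By Claim 4 the sample is complete. Claim 5 and (9) then force $y\in\mathcal T$. So by (7), whether or not $\Phi(y)\le\delta$,
$$\Phi(y)\ge E+2\gamma\nu t\sqrt L.$$
By (8), the cost of $y$ exceeds $D_{opt}$ by at least $2\gamma t(\nu\sqrt L-\tau)$. Since $0<D_{opt}\le14$, its ratio is greater than $1+c/(q^2\sqrt L)$ for an absolute constant $c>0$.

Given large $\ell$ and small $\epsilon$, take the largest $L=m^{12}$, with $m$ even, that does not exceed $\min\{\ell-16,\ (c/(16\epsilon))^2\}$. Take $q=\lfloor(c/(\epsilon\sqrt L))^{1/2}\rfloor\ge4$. The ratio then exceeds $1+\epsilon$, and
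$$L\log q=\Omega\Big(\min\{\ell,\epsilon^{-2}\}\log\big(2+\tfrac1{\epsilon^2\ell}\big)\Big)=\Omega\Big(\ell\log\big(1+\tfrac1{\epsilon^2\ell}\big)\Big).$$

The same input separates the optimal costs. Let $y$ minimize $\Phi$, and write $\Phi(y)=E+e$. By (9), $e\ge0$ and $y$ is within $O(\sqrt e)$ of $\mathcal T$. By (7), $e\ge2\gamma\nu t\sqrt L-O(\sqrt e)$, so $e=\Omega(\gamma^2/L)$. Take $q=4$ and let $L$ be of order $1/\epsilon$, with a small enough constant. By Claim 5, every sample smaller than $4^{L/8}$ has optimal cost less than $(1-\epsilon)D_{opt}$. Lemma 2 transfers both conclusions to structural fragments.

**Theorem 5** *There are constants $c,\epsilon_0>0$ and $\ell_0$ such that the following hold for the 1-closest problem whenever $\ell\ge\ell_0$ and $0<\epsilon\le\epsilon_0$.*

*(a) On some input of length $\ell$, every sample with an optimal solution of ratio at most $1+\epsilon$ has size at least $(1+1/(\epsilon^2\ell))^{c\ell}$.*

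*(b) If $\ell\ge1/\epsilon$, then on some input of length $\ell$, every sample with optimal cost at least $(1-\epsilon)D_{opt}$ has size at least $2^{c/\epsilon}$.*

### 3.5. Matching Samples for the Closest Problem

We adapt the farthest-point iteration of Bădoiu and Clarkson [13]. Since the correct rotation of the farthest fragment is unknown, each step branches in at most 20 directions.

Scale so that $D_{opt}=1$. For any fragment $c$, let $f_c$ be an input fragment farthest from $c$, so that $MS(f_c,c)\ge1$. Let $V_c$ be the span of $c$ and all rotations of $f_c$. Its dimension is at most 10.

Put $\Delta_0=1$ and $\Delta_{i+1}=\Delta_i-\Delta_i^2/169$. Then $1/\Delta_{i+1}\ge1/\Delta_i+1/169$, so $\Delta_i\le169/i$. Build a tree of depth $N$ with root $f_1$. A node $c$ at depth $i<N$ has the children $c\pm(\Delta_i/13)v$, where $v$ runs over an orthonormal basis of $V_c$. Let $S$ consist of $f_1$ and the fragments $f_c$ of all internal nodes. Then $|S|\le20^N$.

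**Claim 6** *Let $g$ have cost at most $1-e$ on $S$, where $e\ge0$. After a rotation of $g$, some leaf $c$ satisfies $\|g-c\|^2+e\le\Delta_N$.*

PROOF. Rotate $g$ optimally onto $f_1$, so that $\|g-f_1\|^2+e\le\Delta_0$. Suppose that $x:=\|g-c\|^2+e\le\Delta_i$ at a node $c$ of depth $i<N$. Let $p$ be a rotation of $f_c$ with $\|p-g\|^2\le1-e$. Then $1\le\|p-c\|\le2$, and
$$2\langle p-c,g-c\rangle=\|p-c\|^2+\|g-c\|^2-\|p-g\|^2\ge x.$$
The projection of $g-c$ onto $V_c$ thus has length at least $x/4$. Some signed basis vector $v$ has $\langle v,g-c\rangle\ge x/(4\sqrt{10})\ge x/13$. The corresponding child $c'$ satisfies
$$\|g-c'\|^2+e\le x\Big(1-\frac{2\Delta_i}{169}\Big)+\frac{\Delta_i^2}{169}\le\Delta_{i+1}.$$
The claim follows by induction. ∎

With $N=\lceil169/\epsilon\rceil$, the claim shows that $S$ has optimal cost at least $1-\epsilon$.

To control the optimal solutions themselves, take $N=\min\{\ell,\lceil(65/\epsilon)^2\rceil\}$ instead. Cover the balls of radius $13/\sqrt N$ around the leaves by balls of radius $\epsilon/5$. For each center $c$ of this cover, add $f_c$ to $S$. An optimal solution $g$ of the enlarged sample costs at most 1 on it. By Claim 6, a rotation of $g$ is within $\epsilon/5$ of some center $c$. For every input fragment $f$,
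$$RMS(f,g)\le RMS(f_c,c)+\epsilon/5\le RMS(f_c,g)+2\epsilon/5\le1+2\epsilon/5.$$
Hence $g$ has ratio at most $1+\epsilon$ when $\epsilon\le1$.

If $\ell\ge(65/\epsilon)^2$, one ball per leaf suffices, and the sample has size $2^{O(1/\epsilon^2)}$. Otherwise $N=\ell$, and the usual volume bound gives a cover with $(1+130/(\epsilon\sqrt\ell))^{3\ell}$ balls per leaf. Both cases give the size stated below.

**Theorem 6** *For every $\ell$ and $0<\epsilon\le1$, every 1-closest input of length $\ell$ has*

*(a) a sample of size $(1+1/(\epsilon^2\ell))^{O(\ell)}$ whose optimal solutions all have ratio at most $1+\epsilon$, and*

*(b) a sample of size $2^{O(1/\epsilon)}$ whose optimal cost is at least $(1-\epsilon)D_{opt}$.*

### 3.6. Extension to $k\ge2$

The scheme of [1] forms each of its $k$ centers from a separate sample. Suppose likewise that we choose $k$ unweighted samples of size at most $r$, and output one optimal center for each. The upper bounds on the ratio carry over, by applying them to each cluster of an optimal solution.

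For the lower bounds, add the fragments $Mf,M^2f,\dots,M^{k-1}f$ to a hard input, where $\|f\|=1$ and $M\to\infty$. Consider a sample that contains a new fragment, and let $F$ be its largest one. For consensus, an optimal center has norm equal to the maximum, over unit $g$, of the sample average of $\max_R\langle g,Rf_i\rangle$. These terms are non-negative, so the norm is at least $\|F\|/r$. For the closest problem, $F/2$ is within $RMS$ distance $\|F\|/2+O(1)$ of the whole sample, so an optimal center has norm at least $\|F\|/2-O(1)$. Here $O(1)$ means independent of $M$.

Thus, for large $M$, the center of such a sample cannot serve an original fragment at bounded cost. A solution of bounded cost must also spend a separate center on each new fragment. The original fragments are therefore served by a single center, computed from a sample of original fragments alone.

**Theorem 7** *For every $k$, Theorems 3, 4, 5(a) and 6(a) hold for the corresponding problems with $k$ centers, when each center is an optimal solution of its own unweighted sample and sizes are counted per sample.*

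## 4. Discussions

Our bounds are consistent with the ratio $1+1/r$ of [1], and show that its search over rotations is essential. On the inputs of Theorem 3, some superposition of some $r$ fragments attains that ratio, but no *optimal* superposition of $r$ fragments does. Similarly, Theorem 5 does not exclude a PTAS for the $k$-closest problem. It shows that one based on solving samples optimally needs samples of size $2^{\Omega(1/\epsilon^2)}$ on long fragments.

We have not optimized the constants, and $\ell_0$ in Theorem 5 is very large. Two questions remain. The first is to close the factor $(\ln r)^{5/2}$ between Theorems 3 and 4. The second is whether the lower bounds persist for protein-like chains with fixed bond lengths and no collisions, since our inputs do not respect those constraints.
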